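# Nearly Tight Query Bounds for Hard-label Attacks on Very Thin, Smooth Adversarial Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sign-OPT attack (Cheng et al., 2020) minimizes the distance $g(\theta)$ from an input to the decision boundary in direction $\theta$, and compares two directions with one label query. The comparison can fail if a ray leaves the adversarial region again, which no assumption on $g$ rules out. We determine what this costs. Suppose that $g$ is $L$-smooth on the sphere $S^d$, that its initial value is known and within $\Delta$ of the minimum, and that every ray stays adversarial for a length $\tau$ after its first crossing. We give a deterministic attack that finds an $\epsilon$-stationary direction with $O(dL\Delta/\epsilon^2+(\Delta/\epsilon)\sqrt{L/\tau})$ queries. For $d\ge4$, $\epsilon$ small relative to $L$ and $\Delta$, and $\tau/L$ polynomially small in $d$ and $L/\epsilon$, we prove that the optimal worst-case query count of a randomized attack is

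$$\sqrt{L/\tau}\cdot\min\Big\{\Delta/\epsilon,\ (L/\epsilon)^{\frac{d-2}{d+2}}\Big\},$$

up to a factor polylogarithmic in $L/\epsilon$ and independent of $d$ and $\tau$.

## 1 Introduction

An adversarial attack looks for a small change to an input that alters the prediction of a classifier. In the hard-label setting, the attacker sees nothing but the predicted class of each input it submits (Brendel et al., 2018). Cheng et al. (2019) turned this into a continuous problem: minimize the distance $g(\theta)$ at which the ray in direction $\theta$ first changes class.

Sign-OPT (Cheng et al., 2020) solves this problem with far fewer queries. To test whether $g(\theta')<g(\theta)$, it asks for the label at distance $g(\theta)$ in direction $\theta'$. Its convergence theorem assumes that $g$ is smooth with bounded gradient, together with a condition on the gradient noise, and bounds the gradient norm after a given number of such comparisons.

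The function $g$ only records where a ray enters the adversarial region. If the ray soon returns to the original class, a much better direction gives the same label as a worse one. Binary search fails for the same reason. A footnote of Cheng et al. (2020) notes that a fine-grained search is then needed, but its cost is not part of their theorem. If the region has thickness $\tau$, a scan with spacing $\tau$ spends about $\Delta/\tau$ queries to follow a decrease of $\Delta$.

We ask how far this cost can be reduced by any attack. Our contributions are the following, all for smooth $g$ with a known starting value.

- **A cheaper way to follow the boundary.** Extrapolating along the boundary reduces the dependence on thickness from $1/\tau$ to $1/\sqrt\tau$. In our bound, thickness costs only a constant factor as long as $\tau\ge\epsilon^2/(Ld^2)$.
- **An attack that improves on the descent bound.** In a very thin region, the main cost is the distance explored. For $d\ge4$, a randomized attack explores a distance of only about $(L/\epsilon)^{(d-2)/(d+2)}$, where the general bound for descent is $L/\epsilon$.
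- **A nearly matching lower bound.** For $d\ge4$, small $\epsilon$ and polynomially small $\tau$, no randomized attack beats the better of these two bounds by more than a polylogarithmic factor in $L/\epsilon$. This holds even when the adversarial region is a single smooth shell.

## 2 Related Work

**Hard-label attacks.** Boundary attack (Brendel et al., 2018), OPT (Cheng et al., 2019), HopSkipJump (Chen et al., 2020) and Sign-OPT all work near the decision boundary. Query lower bounds are known for classifiers with a convex class (Nelson et al., 2010) and in terms of the entropy of a random decision boundary (Głuch and Urbanke, 2021). We know of no earlier query bound in terms of thickness.

**Stationary points.** Carmon et al. (2020) proved that order $L\Delta/\epsilon^2$ gradient queries are needed in high dimension. Xia and Yuan (2026) proved the corresponding bound $\Omega(dL\Delta/\epsilon^2)$ for exact function values on $\mathbb R^d$ with $d$ large. Fixed dimension is studied by Vavasis (1993), Bubeck and Mikulincer (2020), Hollender and Zampetakis (2023), and in arXiv:2612.42959. In these models an evaluation has the same price everywhere. In ours, the price grows with the distance from the directions already explored. We use Vavasis's idea of a hidden monotone valley, and Bubeck and Mikulincer's idea of trapping a descent path.

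**Local search and continuation.** Randomized local search on the grid $[n]^d$ takes $\Theta(n^{d/2})$ queries for fixed $d\ge4$ (Aldous, 1983; Zhang, 2009), and our exponent comes from this count. We borrow sampling before descent from Aldous, a random path guided by a deterministic one from Zhang, and resampling the tail of a path from Aaronson (2006). Our extrapolation is a predictor–corrector method (Allgower and Georg, 1990). We also use a second-moment argument on trees in the style of Lyons (1992), and shifted grids as in Chan (1998). The versions we need are proved in the appendix.

## 3 Proposed Method

Fix a classifier $f$ on $\mathbb R^{d+1}$ and an input $x_0$. For $\theta\in S^d$ let

$$g(\theta)=\inf\{\lambda>0: f(x_0+\lambda\theta)\ne f(x_0)\}.$$

The objective of Cheng et al. (2019) is invariant under scaling of $\theta$, so we take gradients and distances on the sphere. A query $(\theta,\lambda)$ returns $f(x_0+\lambda\theta)$. It is a *hit* if this differs from $f(x_0)$, and a *miss* otherwise. A query with $\lambda\le0$ is treated as a miss.

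**Assumption 1.** The function $g$ is finite and positive, and its gradient is $L$-Lipschitz.

**Assumption 2.** The attacker is given $\theta_0$ and $g(\theta_0)$, where $g(\theta_0)-\min g\le\Delta$.

**Assumption 3 (thickness).** Every query with $g(\theta)\le\lambda\le g(\theta)+\tau$ is a hit.

Labels beyond $g(\theta)+\tau$ are arbitrary. Since $\nabla g$ vanishes at a minimizer, Assumption 1 gives $\|\nabla g\|\le\pi L$ and $\max g-\min g\le5L$. Thus the bounded-gradient assumption of Sign-OPT holds as well.

The attacker knows $d,L,\Delta,\tau,\epsilon$ and must output an *$\epsilon$-stationary* direction, meaning one with $\|\nabla g(\theta)\|\le\epsilon$. Throughout, we write

$$K=L/\epsilon .$$

### 3.1 When a single query is enough

If $g(\theta)$ is known to lie in an interval of length $\tau$, one query at the midpoint correctly halves the interval. The task is therefore to predict $g$ to within $\tau/2$ before querying. Along a great circle, linear extrapolation from the last two values does this for steps of order $\sqrt{\tau/L}$.

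We call this *tracking*. An arc of length $\ell$ can be tracked with $O(\ell\sqrt{L/\tau})$ queries, after a logarithmic start-up cost (Lemma 1).

### 3.2 Tracking attack

Our first attack combines tracking with gradient descent. It maintains an upper bound $G$ on the gradient norm.

> **Algorithm 1: Tracking attack**
>
> **Input:** a direction $\theta$ and a number $G\ge\|\nabla g(\theta)\|$.
>
> While $G>\epsilon$:
> 1. Find a tangent vector $v$ with $\|v-\nabla g(\theta)\|\le G/20$, using $O(d)$ queries.
> 2. If $\|v\|\le G/2$, set $G\leftarrow3G/4$.
> 3. Otherwise, track the great circle in direction $-v$ for a length $G/(3L)$, move $\theta$ to its end, and set $G\leftarrow4G/3$.

**Theorem 3.1.** *Under Assumptions 1–3, for every $d\ge1$, Algorithm 1 started at $\theta_0$ with $G=\sqrt{2L\Delta}$ finds an $\epsilon$-stationary direction using*

$$O\Big(\frac{dL\Delta}{\epsilon^2}+\frac\Delta\epsilon\sqrt{\frac L\tau}\Big)$$

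*queries. The algorithm is deterministic and the implied constant is absolute.*

The proof is in Appendix A.1. The first term is the usual cost of derivative-free descent, and the second is the price of thickness.

### 3.3 Trapping attack

The descent path may have length of order $K$, although the sphere has diameter $\pi$. Random sampling can skip much of this path. However, independent samples lie far apart and are expensive to reach, so we sample the leaves of short random trees. A clustered set can evade such trees, but its clusters can be enclosed by examining their surfaces alone.

> **Algorithm 2: Trapping attack (outline)**
>
> Start with the whole sphere as the trap. Repeat until the trap has diameter at most $1/K$ or a descent finds an $\epsilon$-stationary direction:
> 1. Evaluate $g$ at the leaves of random trees in the trap.
> 2. Descend for a fixed length from the best point.
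> 3. Enclose the low region around the current point in dyadic cubes, evaluating $g$ along their boundaries.
> 4. Descend again from the best point. The cube containing the endpoint is the new trap.

**Theorem 3.2.** *Under Assumptions 1–3, let $d\ge4$, $K\ge2$ and $\tau\le Ld^{-2}K^{-10}$. There is a randomized attack that finds an $\epsilon$-stationary direction with probability at least $2/3$ using*

$$O\Big(K^{\frac{d-2}{d+2}}\,\log^4K\,\sqrt{L/\tau}\Big)$$

*queries. The implied constant is absolute.*

Appendix A.2 gives the full algorithm and the proof.

## 4 Lower Bound

Call $f$ a *shell classifier* if it is binary and its hits are exactly the queries with $g(\theta)\le\lambda\le g(\theta)+\tau$.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $4\le k\le d$ be integers, $\epsilon\le c\min\{\Delta,L/k\}$ and $\tau\le L(k^kK)^{-C}$. Suppose a randomized attack makes at most $N$ queries and finds an $\epsilon$-stationary direction with probability at least $2/3$ on every shell classifier satisfying Assumptions 1–3. Then*

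$$N\ge c\,k^{-6}\sqrt{L/\tau}\,\min\Big\{\Delta/\epsilon,\ K^{\frac{k-2}{k+2}}\Big\}.$$

The attack may query anywhere, and it need not locate the boundary in the direction it outputs. The proof is in Appendix A.3.

**Corollary 4.2.** *There are absolute constants $c,C>0$ such that the following holds for $d\ge4$, $\epsilon\le c\min\{L,\Delta\}$ and $\tau\le Ld^{-2}K^{-C}$. Let $N^*$ be the least query budget with which a randomized attack succeeds with probability at least $2/3$ on every classifier satisfying Assumptions 1–3. Then*

$$\frac{c}{\log^{10}K}\ \le\ \frac{N^*}{\sqrt{L/\tau}\,\min\{\Delta/\epsilon,\ K^{(d-2)/(d+2)}\}}\ \le\ C\log^4K .$$

### 4.1 Where the exponent comes from

We sketch the construction for fixed $d$. It hides a valley of width $r$ and length $m$, and a mirror-image ridge. The only $\epsilon$-stationary points are at their far ends.

The valley has depth about $m\epsilon$, so smoothness requires $m\epsilon\lesssim Lr^2$. It passes through $m/r$ cells of diameter $r$, and guessing does not help to shorten the walk as long as $m/r\lesssim r^{-d/2}$. Together these allow $m\approx K^{(d-2)/(d+2)}$.

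We then add small smooth ripples at all scales between $\sqrt{\tau/L}$ and $r$. They create no stationary points elsewhere, but they make each new cell cost about $r\sqrt{L/\tau}$ queries.

### 4.2 The limits of the single query oracle

Our results do not contradict the theorem of Cheng et al. (2020), which takes correct comparisons and evaluations of $g$ as given. They show that these cannot be supplied at a cost bounded in terms of $d,L,\Delta,\epsilon$. A small probe radius makes the comparisons correct, but the cost then moves to locating the boundary after each step. By Theorem 4.1, no estimator or search rule avoids the factor $\tau^{-1/2}$.

## 5 Conclusion

Smoothness of the ray distance does not by itself make a hard-label attack query-efficient. For very thin regions, small $\epsilon$ and $d\ge4$, we determined the cost of reaching stationarity up to logarithms of $L/\epsilon$. The bounds are worst-case, and we make no claim about the thickness of adversarial regions in trained networks. We leave open the logarithmic gap, the cases $d\le3$, and matching bounds for larger $\tau$.

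## References

- S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.
- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
- E. Allgower and K. Georg. *Numerical Continuation Methods*. Springer, 1990.
- W. Brendel, J. Rauber and M. Bethge. Decision-based adversarial attacks. *ICLR*, 2018.
- S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- T. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.*, 1998.
- J. Chen, M. Jordan and M. Wainwright. HopSkipJumpAttack: A query-efficient decision-based attack. *IEEE S&P*, 2020.
- M. Cheng, T. Le, P.-Y. Chen, J. Yi, H. Zhang and C.-J. Hsieh. Query-efficient hard-label black-box attack: An optimization-based approach. *ICLR*, 2019.
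- M. Cheng, S. Singh, P. Chen, P.-Y. Chen, S. Liu and C.-J. Hsieh. Sign-OPT: A query-efficient hard-label adversarial attack. *ICLR*, 2020.
- *Finding Stationary Points in Fixed Dimension: The Optimality of Gradient Descent and the Power of Randomization*. arXiv:2612.42959.
- G. Głuch and R. Urbanke. Query complexity of adversarial attacks. *ICML*, 2021.
- A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
- R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.*, 1992.
- B. Nelson et al. Near-optimal evasion of convex-inducing classifiers. *AISTATS*, 2010.
- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
- S. Zhang. Tight bounds for randomized and quantum local search. *SIAM J. Comput.*, 2009.

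## A Appendix

The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

### A.1 Proof of Theorem 3.1

**Lemma 1 (tracking).** *Let $0<\tau'\le\tau$. Suppose $g(\theta)$ is known to within $\tau'/20$ and $\|\nabla g(\theta)\|\le G$. The value at the other end of a great-circle arc of length $\ell$ from $\theta$ can be found to within $\tau'/20$ using*

$$O\big(1+\ell\sqrt{L/\tau'}+\log(1+G/\sqrt{L\tau'})\big)$$

*queries.*

**Proof of Lemma 1.** Put $h=\frac12\sqrt{\tau'/L}$. Take a first step of length $\min\{h,\tau'/(4G)\}$. Each later step is twice the previous one, capped at $h$ and at the remaining length. The number of steps obeys the stated bound.

At the first point, predict the old value. The error is at most $\tau'/20+\tau'/4+Lh^2/2<\tau'/2$.

At later points, extrapolate linearly from the last two estimates. Their errors contribute at most $5\tau'/20$, and curvature contributes at most $\frac L2\cdot h\cdot2h=\tau'/4$.

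Each value therefore lies in a known interval of length $\tau'$. Bisection in that interval is correct by Assumption 3, and four queries restore the accuracy $\tau'/20$. ∎

Write $\tau_G=\min\{\tau,G^2/L\}$. Algorithm 1 keeps an estimate of $g(\theta)$ with error at most $\tau_G/20$, and tracks with $\tau'=\tau_G$. When $G$ changes, $O(1)$ bisections restore this accuracy.

**Lemma 2 (descent).** *Start Algorithm 1 with $G=G_0>\epsilon$ and such an estimate. If it stops, its direction is $\epsilon$-stationary. Along its path, $g$ decreases at rate at least $\epsilon/10$. A run whose path has length $\ell$ uses*

$$O\big(\ell\sqrt{L/\tau}+d\,(1+K\ell+\log(G_0/\epsilon))\big)$$

*queries, plus $O(\log(2+L/\tau))$ if it is interrupted during a move.*

**Proof of Lemma 2.** We first implement Step 1. Put $\zeta=G/(100\sqrt d)$ and $t=\tau_G/(100G\sqrt d)$. Refine the estimate $\hat g$ of $g(\theta)$ to accuracy $t\zeta$, using $O(\log 2d)$ queries.

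Let $u_1,\dots,u_d$ be an orthonormal tangent basis, with partial derivatives $\partial_i$, and let $g_i=g(\theta\cos t+u_i\sin t)$. Then

$$|g_i-g(\theta)-t\partial_i|\le Lt^2/2\le t\zeta/2 .$$

Query this direction at distance $\hat g$. Move down after a hit and up after a miss, in increments of $t\zeta$, until the answer changes. All these distances are within $tG+3t\zeta\le\tau$ of $g_i$, so the answers are correct comparisons. This finds $\partial_i$ to within $3\zeta$ using $O(1+|\partial_i|/\zeta)$ queries. Since $\sum_i|\partial_i|/\zeta\le100d$, we obtain $v$ with $O(d)$ queries.

In Step 2 we have $\|\nabla g\|\le0.55G$. In Step 3 the gradient norm grows by at most $G/3$. Hence $G\ge\|\nabla g\|$ is preserved, which proves the first claim. During a move, the derivative of $g$ is at most $-0.45G+G/3\le-G/10$, which proves the second.

A complete move has length at least $1/(3K)$, so there are $O(1+K\ell)$ moves. The number of executions of Step 2 exceeds the number of moves by at most $O(1+\log(G_0/\epsilon))$.

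For a complete move of length $\ell'=G/(3L)$ we have $G/\sqrt{L\tau_G}=3\ell'\sqrt{L/\tau_G}$. Lemma 1 therefore bounds its cost by $O(1+\ell'\sqrt{L/\tau})$. Finally, a move occurs only when $0.45G\le\pi L$. This bounds the start-up cost of an interrupted move by $O(\log(2+L/\tau))$. ∎

**Proof of Theorem 3.1.** Smoothness along the great circle of steepest descent gives $\|\nabla g(\theta_0)\|^2\le2L\Delta=G_0^2$. If $G_0\le\epsilon$, no query is needed. Otherwise, apply Lemma 2. The path has length at most $10\Delta/\epsilon$, and $1+\log(G_0/\epsilon)=O(L\Delta/\epsilon^2)$. ∎

### A.2 Proof of Theorem 3.2

Identify $S^d$ with the surface $\Sigma$ of $[-1,1]^{d+1}$ by radial projection. A unit-speed segment in a face projects to a great-circle arc with angular speed and angular acceleration at most $1$. Along such a segment, the derivative of $g$ is therefore $5L$-Lipschitz.

A *dyadic cube* is a face of $\Sigma$, or a closed $d$-dimensional cube obtained from one by repeated halving. Let $n\ge2$ be a power of two with $n^2\le K$, to be chosen later. Put

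$$D=3dL/n^2,\qquad H=\lceil n^{d/2}\rceil .$$

A *trap* for the current point $x$ is either $\Sigma$, or a dyadic cube $Q\ni x$ with $g\ge g(x)+D$ on $\partial Q$.

In each round we divide the trap, or each face if the trap is $\Sigma$, into $n^d$ equal *cells*. The *size* of a dyadic cube is its side length measured in cells. The *value* of a cell is the least value of $g$ at its vertices. Multilinear interpolation on a cell has error at most $d\cdot5L(2/n)^2/8$, so

$$g\ge(\text{value of the cell})-D\quad\text{throughout the cell.}\tag{1}$$

To *evaluate* a cell is to find and store estimates at all its vertices using Lemma 1. The errors are at most $\tau/20\le D/20$.

A set $S$ of cells is *sparse* if every dyadic cube of size $s$ in the trap contains at most $s^{d-1}$ of them. A cube is *full* if equality holds.

A *random tree* is rooted at the trap, or at a uniformly random face if the trap is $\Sigma$. Each node chooses two of its $2^d$ subcubes, independently and uniformly, as its children. The tree ends in $n$ leaves, which are cells and may coincide.

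**Lemma 3.** *A random tree has a leaf in a given sparse set $S$ with probability at least*

$$\frac{|S|}{2(d+1)\,n^{d-1}\log_2(2n)} .$$

**Proof of Lemma 3.** Let $X$ count the leaves in $S$. Then $\mathbb EX\ge|S|/(2(d+1)n^{d-1})$.

Condition on the position of one leaf. For each $s=2,4,\dots,n$, exactly $s/2$ other leaves branch from it at its ancestor of size $s$. Each of them is uniform in that ancestor, so it lies in $S$ with probability at most $1/s$. Hence $\mathbb EX^2\le\log_2(2n)\,\mathbb EX$. Now use $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

A *reset* over a set $V$ of evaluated points in the trap, with $x\in V$, works as follows. Take the point of $V$ with the least estimate, and run Algorithm 1 from it with $G_0=\pi L$ for a length $40D/\epsilon$. If the algorithm stops, output its direction. Otherwise the endpoint $x'$ becomes the current point. By Lemma 2,

$$g\le g(x)+D/10\ \text{ on the path},\qquad g(x')\le\min_Vg-3D.\tag{2}$$

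In particular, the path stays in the trap, which remains a trap for $x'$.

One round of Algorithm 2 consists of these steps.

1. Evaluate the leaves of $T$ independent random trees.
2. Reset over $x$ and the vertices of these leaves. Call the new current point $x$. A cell is *low* if its estimated value is at most the estimate of $g(x)$ plus $2D$.
3. Start with $S=\emptyset$ and evaluate a cell containing $x$. While some low cell evaluated in this step lies in no full cube, add one such cell to $S$. After each addition, evaluate all cells of the trap that meet the boundary of a newly full cube. Abort if $|S|=H$.
4. Reset over $x$ and the vertices of the cells evaluated in Step 3. Take a full cube containing the endpoint as the new trap.

A cell is added only when none of its ancestors is full, so $S$ stays sparse. Each cell of $S$ is itself a full cube.

**Lemma 4.** *A round aborts with probability at most*

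$$\exp\Big(-\frac{TH}{2(d+1)n^{d-1}\log_2(2n)}\Big).$$

*Otherwise it outputs an $\epsilon$-stationary direction, or produces a trap of size at most $n/2$.*

**Proof of Lemma 4.** Order the cells by value. Consider the shortest initial segment that contains a sparse set of $H$ cells. If there is none, the round cannot abort. Otherwise, by Lemma 3, some leaf falls in this segment except with the stated probability. By (2), every low cell has a strictly smaller value than every leaf. So the low cells lie in a shorter initial segment, and $|S|<H$.

Suppose the round does not abort, and let $U$ be the union of the full cubes. It contains every low cell evaluated in Step 3. By (1), the initial cell containing $x$ is low, and $g>g(x)+0.9D$ on every evaluated cell that is not low.

The second reset starts at $x$ or at a vertex of a low cell, so it starts in $U$. To leave $U$, its path would have to meet a cell outside $U$ that touches the boundary of a full cube. Such a cell was evaluated and is not low, so (2) excludes this.

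The endpoint $x'$ therefore lies in a full cube $Q'$. The boundary of $Q'$ is covered by evaluated cells, so (1) and (2) give $g\ge g(x')+2D$ there. Finally, $|S|<H\le n^{d-1}$, so no cube of size $n$ is full. ∎

**Proof of Theorem 3.2.** Let $C_1\ge1$ be a sufficiently large constant, determined by (3) below, and put $\alpha=(d-2)/(d+2)$.

If $K^{2/(d+2)}<2C_1^4$, then $K=O(K^\alpha)$. Theorem 3.1 with $\Delta=5L$ gives $O(dK^2+K\sqrt{L/\tau})$ queries, which suffices.

Otherwise $d=O(\log K)$. Let $n$ be the largest power of two not exceeding $K^{2/(d+2)}/C_1^4$. Run $R=\lceil\log_2(2\sqrt dK)\rceil$ rounds with

$$T=\big\lceil 2(d+1)n^{d-1}\log_2(2n)\ln(3R)/H\big\rceil .$$

With probability at least $2/3$, no round aborts. If no descent has stopped, the last trap has diameter at most $1/K$. The minimum of $g$ over it is attained in its interior, where the gradient vanishes. So the current point is $\epsilon$-stationary.

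It remains to count queries. We evaluate a tree by tracking to the center of its root, from each center to those of its children, and from leaf centers to vertices. Each level has total length $O(\sqrt d)$. A tree thus needs at most $C^dn$ arcs, of total length at most $C^d\log(2n)$.

At most $C^ds^{d-1}$ cells meet the boundary of a full cube of size $s$. They form a connected set, within distance $2s\sqrt d/n$ of an evaluated cell. Full cubes of one size have disjoint interiors, so the sum of $s^{d-1}$ over all full cubes is at most $H\log_2(2n)$. Step 3 thus needs at most $C^dH\log(2n)$ arcs, of total length at most $C^dH\log(2n)/n$.

Steps 1 and 3 of a round therefore track a total length of at most

$$C_1^d\,n^{d/2-1}\log^3K\le K^\alpha\log^3K,\tag{3}$$

where we used $d\ge4$. They use at most $nK^\alpha\log^3K\le K\log^3K$ arcs. Each reset has length at most $120dK/n^2=O(dK^\alpha)$.

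By Lemmas 1 and 2, all rounds together use

$$O\big(K^\alpha\log^4K\sqrt{L/\tau}+K^2\log^4K\log(L/\tau)\big)$$

queries. The first term dominates because $L/\tau\ge K^{10}$. ∎

### A.3 Proof of Theorem 4.1

Set

$$m=\min\Big\{\frac{c_2\Delta}\epsilon,\ \Big(\frac{c_2K}k\Big)^{\frac{k-2}{k+2}}\Big\},\qquad r=\frac{c_1}{\sqrt k}\,m^{-\frac2{k-2}} .$$

We choose $c_1$ small, then $c_2$ small, and then the constants of the theorem. In particular, $10\le m\le K$.

Let $B$ be the least even integer with $P:=B^{k-2}\ge80mr+2$, and put $\nu=1/(B\sqrt k)$. For any prescribed absolute constant $C_2$, a small enough $c_1$ gives

$$(C_2r/\nu)^{k-2}\le r/m.\tag{4}$$

Indeed, $P\le2^{k-2}(80mr+2)$ and $mr\ge c_1/\sqrt k$. So the left side is at most $(r/m)(2C_2c_1)^{k-2}(80+2\sqrt k/c_1)$, and $k-2\ge2$. In particular, $\nu\ge C_2r$.

#### The hidden curve

Fix a smooth nondecreasing function $\eta$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth $\beta:\mathbb R\to[0,1]$ that is $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. Define a radius $\rho$ and an angle $\varphi$ by $\rho(0)=\varphi(0)=0$ and

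$$\rho'(s)=\frac{1-\eta(s-2)}{10}+\frac{\eta(s-2)}{10m},\qquad\varphi'(s)=\eta(2s-1).$$

Since $B$ is even and $k-2\ge2$, the grid $\{0,\dots,B-1\}^{k-2}$ has a Hamiltonian cycle. List it as $v_1=0,v_2,\dots$, with period $P$. Put $w_0(s)=0$ for $s\le1$, and

$$w_0(s)=\nu\big(v_j+\eta(s-j)(v_{j+1}-v_j)\big)\qquad(j\le s\le j+1,\ j\ge1).$$

Grid edges with no common vertex are at distance at least $1$. Hence

$$\|w_0(s)-w_0(s')\|\ge\nu\qquad\text{if } s\ge1\text{ and }2\le s'-s\le P-2.\tag{5}$$

Let $I$ be the largest integer with $2^{3I/4}r\le\nu/20$. Take independent $W_{ji}$, uniform in the unit ball of $\mathbb R^{k-2}$, and put

$$w(s)=w_0(s)+\sum_{j=0}^I\ \sum_{i\in\mathbb Z:\,(i-1)2^jr\ge1}2^{3j/4}r\,W_{ji}\,\beta\Big(\frac s{2^jr}-i\Big).$$

At most two terms per scale are nonzero at any $s$, so $\|w-w_0\|\le\nu/4$. Also $\|w_0\|\le1$. Define

$$\gamma(s)=\rho(s)\,\frac{(\cos\varphi(s),\ \sin\varphi(s),\ w(s))}{\sqrt{1+\|w(s)\|^2}}\in\mathbb R^k\subseteq\mathbb R^d,\qquad-\tfrac14\le s\le m+1 .$$

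Then $\|\gamma\|\le0.4$, and $\gamma(s)=(s/10)e_1$ for $s\le1/2$. For $s\ge1$, the first two coordinates of $\gamma(s)$ have norm at least $1/20$. On this range, $w$ and $(\cos\varphi,\sin\varphi)$ are therefore $C$-Lipschitz functions of the point $\gamma$. We also have

$$c\le\|\gamma'\|\le C,\qquad\|\gamma''\|\le C/r,\qquad\|\gamma'''\|\le C/r^2.\tag{6}$$

The upper bounds follow by summing geometric series over $j$. The lower bound comes from the radial motion for $s\le1$, and from the angular motion for $s\ge1$.

**Lemma 5.** *Let $\gamma,\tilde\gamma$ be any two realizations. If $\|\gamma(s)-\tilde\gamma(s')\|\le8r$, then $|s-s'|\le C\|\gamma(s)-\tilde\gamma(s')\|$.*

**Proof of Lemma 5.** Assume $s\le s'$. The case $s'\le1/2$ is clear. The case $s<0$, $s'>1/2$ cannot occur, since the norms then differ by at least $1/40$. If $0\le s\le1$, comparing norms gives $s'\le2$, and the norms differ by $(s'-s)/10$.

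Now let $s\ge1$. Since $\rho'\ge1/(10m)$, we have $s'-s\le80mr\le P-2$. Also $\|w_0(s)-w_0(s')\|\le\nu/2+Cr<\nu$. So (5) gives $s'-s<2$. The angles of the two points differ by exactly $s'-s$, and the claim follows. ∎

Draw $s^*$ uniformly from $[1,m]$. Obtain $\tilde\gamma$ from $\gamma$ by resampling every $W_{ji}$ whose bump is supported in $[s^*,\infty)$. The two curves agree up to $s^*$ and are exchangeable given $s^*$. Their parts over $[s^*,m+1]$ are their *tails*.

**Lemma 6.** *For every $\gamma$ and every $y\in\mathbb R^k$, the conditional probability given $\gamma$ that the tail of $\tilde\gamma$ comes within $4r$ of $y$ is at most $Cr/m$.*

**Proof of Lemma 6.** We may assume that some realization comes within $4r$ of $y$ at a parameter $s_0\ge1$. Fix that realization and $s_0$. By Lemma 5 and (6), the event implies two things: $t:=s_0-s^*\ge-Cr$, and $\tilde w(s_0)$ lies in a fixed ball of radius $Cr$.

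Suppose $t\ge2r$, and take the largest $j\le I$ with $2^{j+1}r\le t$. Some bump of scale $j$ equals $1$ at $s_0$, and its coefficient is resampled. Given all the other coefficients, $\tilde w(s_0)$ lies in the ball with probability at most $\min\{1,(C2^{-3j/4})^{k-2}\}$.

If $j<I$, this is at most $C(r/t)^{3/2}$, since $k-2\ge2$. If $j=I$, it is at most $r/m$ by (4). Averaging over $s^*$ gives

$$\frac1{m-1}\Big(Cr+\int_{2r}^\infty C(r/t)^{3/2}\,dt\Big)+\frac rm\le\frac{Cr}m.\qquad∎$$

#### The valley

Write $\theta=(z,\theta_{d+1})$ with $z\in\mathbb R^d$. After a rotation, assume $\theta_0=(0,-1)$. Let $u(z)$ be the distance from $z$ to $\gamma([0,m])$, and let $\kappa$ be a small absolute constant.

Suppose $u(z)<2\kappa r$. By Lemma 5, all parameters with $\|z-\gamma(s)\|\le2\kappa r$ lie in an interval of length $C\kappa r$. On that interval, (6) gives $|\langle z-\gamma,\gamma''\rangle|\le\|\gamma'\|^2/2$, so $\|z-\gamma(s)\|^2$ is strictly convex in $s$. There is thus a unique nearest parameter $s(z)$ on the whole curve. Differentiating $\langle z-\gamma,\gamma'\rangle=0$ gives

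$$\nabla s=\frac{\gamma'}{\|\gamma'\|^2-\langle z-\gamma,\gamma''\rangle},\qquad\tfrac23\le\langle\nabla s,\gamma'\rangle\le2,\qquad\|\nabla^2s\|\le C/r .$$

The nearest point of $\gamma([0,m])$ is obtained by clamping $s(z)$ to $[0,m]$. Where $u>0$, the gradient $\mathbf n=\nabla u$ is the unit vector from that point to $z$, and it is locally $C/u$-Lipschitz.

Define a cutoff $\chi(z)$ that equals $1$ for $u\le\kappa r/2$, equals $0$ for $u\ge\kappa r$, and equals $\sin^2(\pi u/(\kappa r))$ in between. Then $\nabla\chi=-\omega\mathbf n$, where $\omega\ge\chi(1-\chi)/(\kappa r)$. With $A=C_3m\epsilon$, put

$$b(z)=A\arcsin\|z\|,\qquad p(z)=-A\big(1+s(z)/m\big),\qquad\Phi=(1-\chi)b+\chi p,$$

$$F(\theta)=\operatorname{sign}(\theta_{d+1})\big(A\pi/2-\Phi(z)\big).$$

**Lemma 7.** *For a large enough $C_3$ and a small enough $c_2$:*

1. *$|F|\le4A$, and $F$ is $L/2$-smooth.*
2. *$\|\nabla F(\theta)\|\ge3\epsilon$ unless $\|z-\gamma(m)\|\le r$.*
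3. *The functions built from $\gamma$ and $\tilde\gamma$ agree at $\theta$ unless $z$ is within $r$ of one of the tails.*

**Proof of Lemma 7.** Part 3 and the bound on $|F|$ follow from the definitions.

Where $\chi=0$ we have $F=A\arcsin\theta_{d+1}$. This is smooth across the equator and has gradient norm $A$. The remaining points have $\|z\|\le1/2$, where the coordinates $z$ change derivative bounds by absolute factors only. The term $b$ matters only for $\|z\|\ge\kappa r/2$. So $F$ is smooth with constant

$$CA/r^2=CC_3c_1^{-2}\,k\,\epsilon\,m^{(k+2)/(k-2)}\le L/2 .$$

For part 2, it suffices to show $\|\nabla\Phi\|\ge cA/m$ when $u<\kappa r$ and $s(z)\le m$. If $\chi=1$, this follows from $\nabla\Phi=-(A/m)\nabla s$. Otherwise,

$$\nabla\Phi=(1-\chi)\nabla b-\chi\frac Am\nabla s+\omega(b-p)\mathbf n .$$

Here $b-p\ge A/2$, and $\nabla b$ points along $z$ with norm in $[A,2A]$.

Suppose first that $s(z)<0$. Then $s=10z_1$ and $\mathbf n=z/\|z\|$. So $\langle\nabla\Phi,\mathbf n\rangle\ge(1-\chi)A$ and $\partial_1\Phi\le-10\chi A/m$. One of these gives the bound.

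Now suppose $0\le s(z)\le m$. Then $\mathbf n$ is orthogonal to $\gamma'$ and to $\nabla s$, and $\langle z,\gamma'\rangle=\rho\rho'$. There are three cases.

- **$\chi\ge1/100$.** Then $\omega(b-p)\ge3(1-\chi)A$, so $\|\nabla\Phi\|\ge\langle\nabla\Phi,\mathbf n\rangle\ge(1-\chi)A$. Taking the inner product with $\gamma'$ now gives $\chi A/m\le C\|\nabla\Phi\|+C(1-\chi)A\le C\|\nabla\Phi\|$.
- **$\chi<1/100$ and $\rho\ge\|z\|/2$.** Then $\langle\nabla\Phi,\gamma'\rangle\ge0.99A/(20m)-0.02A/m\ge A/(40m)$.
- **$\chi<1/100$ and $\rho<\|z\|/2$.** Then $u\ge\|z\|-\rho>\|z\|/2>\rho$, so $\rho<\kappa r$ and the nearest point lies on the straight initial part. There $\langle z,\mathbf n\rangle=u$, so $\langle\nabla\Phi,\mathbf n\rangle\ge0.99A/2$. ∎

#### The ripples

Let $y(\theta)$ denote the first $k$ coordinates of $\theta$. We say that a query lies in a subset of $\mathbb R^k$ if its $y$ does. Put $\sigma=r/\sqrt k$, and choose an integer $J$ so that $h=2^{-J}\sigma$ satisfies

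$$C_4k^2\sqrt{\tau/L}\le h<2C_4k^2\sqrt{\tau/L}.$$

The hypothesis on $\tau$ makes $h$ smaller than any prescribed fixed power of $1/(k^kK)$. In particular, $J\ge0$.

For $0\le j\le J$, take $k+1$ grids of open cubes of side $2^jh$ in $\mathbb R^k$. They are shifted by $a2^jh(1,\dots,1)/(k+1)$ for $a=0,\dots,k$. The *depth* of a point in a cube is its $\ell_\infty$-distance to the complement. The *core* consists of the points of depth at least $2^jh/(2k+2)$.

Every point lies in the core of some cube of each scale, because each of its $k$ coordinates rules out at most one shift. Cubes of scale $J$ are called *large*. They have diameter $r$.

For each cube $Q$ of scale $j$, take a product of one-dimensional cutoffs $\psi_Q:\mathbb R^k\to[0,1]$ that is $1$ on the core and $0$ outside $Q$. It can be chosen with

$$\|\nabla\psi_Q\|\le Ck^{3/2}/(2^jh),\qquad\|\nabla^2\psi_Q\|\le Ck^3/(2^jh)^2 .$$

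Draw independent $\xi_Q$, uniform on $[0,2^{3j/2}\tau]$, and put $Z=\sum_Q\xi_Q\psi_Q$. Summing over grids and scales gives, for large $C_4$,

$$\|\nabla^2Z\|\le Ck^4\tau/h^2\le L/4,\qquad\|\nabla Z\|\le Ck^{5/2}\tau h^{-3/2}\le L\sqrt h\le\epsilon .$$

The hard instance is the shell classifier with

$$g(\theta)=5A+F(\theta)+Z(y(\theta)).$$

This function is positive and $L$-smooth, and its oscillation is at most $8A+\pi\epsilon\le\Delta$. So every realization satisfies Assumptions 1–3. By Lemma 7, every $\epsilon$-stationary direction has $y$ within $r$ of $\gamma(m)$.

Fix a deterministic attack with at most $N$ queries. A large cube not containing $0$ is *opened* when a hit occurs in its core. The *anchors* of a run are $0$ and the centers of its opened cubes. Every hit is within $r$ of an anchor that exists once that hit has been made.

**Lemma 8.** *The expected number of anchors is at most $1+Ck^{9/2}N\sqrt{\tau/L}\,/\,r$.*

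**Proof of Lemma 8.** Fix $\gamma$ and a large cube $Q$ not containing $0$. Let $N_Q$ be the number of queries in $Q$, and put $\mu=\sigma/(2k+2)$. Draw $a$ uniformly from $[0,\mu/2]$, and let $Q_a$ be the set of points of depth greater than $a$ in $Q$.

Form a second instance by resampling the coefficients of all cubes contained in $Q_a$. The two instances are exchangeable given $a$. They agree outside $Q_a$, and in particular at $\theta_0$.

Let $E$ be the event that some query of the first run lies in $Q_a$ and would be a hit in the second instance. Condition on the first instance, which fixes its queries.

Consider a query of depth $t\ge h$ in $Q_a$, and choose $j$ with $2^jh\le t<2^{j+1}h$. The query lies in the core of a cube of scale $j$, and that cube is contained in $Q_a$. A hit requires the resampled coefficient of this cube to fall in an interval of length $\tau$. This has probability at most $2^{-3j/2}\le(2h/t)^{3/2}$. Averaging over $a$ and summing over queries gives

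$$\Pr[E]\le\mathbb EN_Q\cdot\frac2\mu\int_0^\infty\min\{1,(2h/t)^{3/2}\}\,dt=\frac{12h}\mu\,\mathbb EN_Q .$$

Suppose the first run opens $Q$. If the two runs receive the same answers, then $E$ holds. Otherwise, the first query answered differently belongs to both runs, lies in $Q_a$, and is a hit in one of the instances. Then $E$ holds, or it holds with the instances exchanged. Hence

$$\Pr[Q\text{ is opened}]\le2\Pr[E]\le24(h/\mu)\,\mathbb EN_Q .$$

Sum over $Q$ using $\sum_QN_Q\le(k+1)N$, and substitute the values of $h$ and $\mu$. ∎

A run *jumps* if, for some large cube not containing $0$, the first hit in that cube lies in its core.

**Lemma 9.** *If $N\le K\sqrt{L/\tau}$, the probability of a jump is at most $1/12$.*

**Proof of Lemma 9.** Fix such a cube $Q$ and all randomness except $\xi_Q$. Consider the run in which every query in $Q$ is answered as a miss. It does not depend on $\xi_Q$. Its queries agree with those of the true run up to and including the first hit in $Q$. Each of its queries in the core is a true hit with probability at most $2^{-3J/2}=(h/\sigma)^{3/2}$.

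At most $(k+1)(2/\sigma+2)^k\le(Ck)^kK^4$ large cubes meet the unit ball. Also $N\le Ck^2K/h$ and $1/\sigma\le CkK$. A union bound gives a jump probability of at most $(k^kK)^{C_5}\sqrt h$. This is at most $1/12$ by the hypothesis on $\tau$. ∎

**Proof of Theorem 4.1.** We may assume $N\le K\sqrt{L/\tau}$, since otherwise the bound holds. By averaging over the attack's random seed, there is a deterministic attack that succeeds with probability at least $2/3$ on the random instance. Run it on the instances built from $\gamma$ and from $\tilde\gamma$, with the same ripples. The two instances have the same distribution and the same value at $\theta_0$. Let $M$ be the expected number of anchors in one run.

Suppose that neither run jumps and that some query is answered differently. Let $y$ be the location of the first such query. By Lemma 7, $y$ is within $r$ of one of the two tails.

This query is a hit in one of the runs, and it lies in the core of a large cube. Since that run does not jump, the cube contains $0$ or an earlier hit. All earlier hits are common to both runs. So $y$ is within $2r$ of an anchor of both runs, and this anchor is within $3r$ of a tail.

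It follows that an anchor of the first run is within $4r$ of the tail of $\tilde\gamma$, or the same holds with the runs exchanged. The first run is determined by $\gamma$ and the ripples. By Lemma 6 and exchangeability, each of these two events has probability at most $CMr/m$. With Lemma 9 we obtain

$$\Pr[\text{the runs differ}]\le\tfrac16+CMr/m .$$

If the runs agree and the second succeeds, then the output of the first has $y$ within $r$ of $\tilde\gamma(m)$. By Lemma 6 this has probability at most $Cr/m$. Lemma 8 now gives

$$\frac23\le\frac16+\frac{Cr}m+\frac{Ck^{9/2}N}m\sqrt{\frac\tau L}.$$

Since $Cr/m\le1/6$ for small $c_1$, we conclude that $N\ge ck^{-9/2}m\sqrt{L/\tau}$. Finally, $m\ge(c/k)\min\{\Delta/\epsilon,K^{(k-2)/(k+2)}\}$. ∎

**Proof of Corollary 4.2.** The hypothesis gives $dK\le\sqrt{L/\tau}$, so the second term dominates in Theorem 3.1. Together with Theorem 3.2, this proves the upper bound.

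For the lower bound, take $k=\min\{d,\lfloor\ln K/\ln\ln K\rfloor\}$. For large $K$ we have $4\le k\le\ln K$ and $k^k\le K$, so Theorem 4.1 applies. If $k=d$, it loses a factor of at most $\ln^6K$. If $k<d$, then

$$K^{\frac{k-2}{k+2}}=K\cdot K^{-\frac4{k+2}}\ge\frac K{\ln^4K}\ge\frac{K^{(d-2)/(d+2)}}{\ln^4K},$$

and the total loss is at most $\ln^{10}K$. ∎
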